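\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\SE}{\widehat{\mathrm{SE}}}
\DeclareMathOperator{\Var}{Var}

\title{Efficient Covariate Adjustment for Many Estimands\\ in Adaptive Trials Using Balancing Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Stable balancing weights allow one weight vector to adjust the analysis of any Hadamard differentiable estimand. Irish, Zubizarreta and Luedtke (2026) justified this under simple randomization with bounded covariates, and showed that it never loses asymptotic precision. We modify the weights for sequential trials in which assignment depends on the current participant's covariates and on all earlier data. If the design has overlap and its running average assignment probability varies slowly, the plug-in estimator is asymptotically normal and an ordinary bootstrap is valid. Its variance is the semiparametric bound evaluated at the realized average assignment probability. We require no smoothness of the outcome regressions, no bound on the complexity of the assignment rules, and no rate of stabilization. Under overlap alone, a wider interval remains valid. We also prove that no estimator computed from the trial record can be efficient under every design whose final average assignment probability merely converges.
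\end{abstract}

\section{Introduction}

We construct observation weights that turn an unadjusted analysis of an adaptive trial into an efficient one. The weights are nonnegative, balance chosen covariate means exactly, and are the same for every estimand.

Our starting point is the work of Irish et al.\ (2026). They reweight each arm with stable balancing weights (SBWs; Zubizarreta, 2015) and evaluate a Hadamard differentiable functional at the weighted distributions. This covers mean differences, relative risks, quantiles, Mann--Whitney estimands and Kaplan--Meier contrasts. They prove asymptotic normality and bootstrap consistency, with a variance no larger than the unadjusted one. The result has two limitations. It assumes simple randomization, leaving covariate-adaptive, response-adaptive and group sequential trials open. It also removes only the variance that is linear in the balanced covariates.

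Several papers address one of these limitations for particular estimands. Zhang et al.\ (2026) treat balancing weights for log-rank tests and hazard ratios under stratified randomization, and Ma et al.\ (2026) develop calibration for the average treatment effect under covariate-adaptive randomization. Chan et al.\ (2016) obtain efficiency by balancing a growing basis under smoothness conditions. In stratified designs, Rafi (2023) attains the bound for the average treatment effect without smoothness, and Byambadalai et al.\ (2025) give efficient estimators of distribution functions. In these works, assignment does not respond to outcomes.

For outcome-adaptive trials, the usual approach divides by each participant's own assignment probability and augments with an outcome regression (van der Laan, 2008; Cook et al., 2024). Estimand-specific stabilizing weights give normal limits when these probabilities do not settle (Hadad et al., 2021; Bibaut et al., 2021). The efficiency bound, however, depends on the assignment probability \emph{averaged over the trial} (Armstrong, 2022; Li and Simchi-Levi, 2026). Dividing by individual probabilities therefore loses precision when they fluctuate. The closest results to ours are those of Kato (2021) and Zhang and van der Laan (2025), who use the average probability. They assume that it has a fixed limit, fit a regression for each estimand, and place conditions on the fitted nuisance functions.

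The difficulty is that the final average depends on the outcomes being weighted. The running average does not, but using it leaves a bias that can exceed $n^{-1/2}$. We use the running average together with a feedback rule that controls this bias at each covariate value. The rule is in the spirit of sampling to fixed information (Lai and Siegmund, 1983) and of predictable decorrelating weights (Deshpande et al., 2018). We then apply a smoothed form of post-stratification (Miratrix et al., 2013), followed by the SBW program.

This paper makes four contributions.
\begin{enumerate}
\item We extend asymptotic normality and bootstrap consistency, for all Hadamard differentiable estimands, to a broad class of adaptive designs and to unbounded covariates. The design need not balance the covariates, and the unadjusted estimator need not be consistent.
\item We strengthen variance reduction to semiparametric efficiency, without an outcome model or any smoothness condition.
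\item We justify interim analyses, and give a valid interval for designs that never stabilize.
\item We show that our stability condition cannot be replaced by convergence of the final average, for any estimator computed from the trial record.
\end{enumerate}

\section{Setup}

\subsection{Sample and estimands}

Let $(X_i,Y_i(0),Y_i(1))$, $i\le n$, be i.i.d.\ Euclidean random vectors whose law does not change with $n$. Write $\mu$ for the law of $X_i$, $\mu_n$ for its empirical version, and $P_a$ for the law of $Z_i^a=(X_i,Y_i(a))$. We write $Pg=\int g\,dP$; when $g$ is random, only its argument is integrated.

Participants arrive in order, and we observe $(X_i,A_i,Y_i)$ with $Y_i=Y_i(A_i)$. The history $\cH_i$ is generated by the first $i$ observations and an independent seed $U_0$. Before participant $i$ arrives, the design selects a \emph{rule} $x\mapsto e_i(x)\in[0,1]$, measurably in $x$ and $\cH_{i-1}$. Then $A_i=\one\{U_i\le e_i(X_i)\}$, where the $U_i$ are independent uniform variables. The rules may depend on $n$, and the analyst can evaluate each rule that was used. Put
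\[
e_{1,i}=e_i,\qquad e_{0,i}=1-e_i,\qquad \bar e_{a,i}=\frac1i\sum_{j\le i}e_{a,j}.
\]

The estimand is a real number $\psi=\Psi(P_0,P_1)$. Let $\cF$ be a countable class of functions of $(x,y)$ that is Donsker, with square-integrable envelope, under both $P_0$ and $P_1$. The indicators of lower orthants with rational corners always qualify, and finitely many square-integrable functions may be added. Identify a law $Q$ with $(Qf)_{f\in\cF}\in\ell^\infty(\cF)$. Let $\mathbb T_a$ be the closure in $\ell^\infty(\cF)$ of the maps $f\mapsto P_a(fs)$, where $s\in L_2(P_a)$ has mean zero.

\begin{assumption}[Differentiability]\label{as:diff}
$\Psi$ is defined for all pairs of laws near $(P_0,P_1)$ and is Hadamard differentiable at $(P_0,P_1)$ tangentially to $\mathbb T_0\times\mathbb T_1$.
\end{assumption}

Since $\mathbb T_a$ is the support of the $P_a$-Brownian bridge, this is the usual condition for applying the delta method to an unadjusted estimator. Irish et al.\ (2026, Appendix B) list examples. By the Riesz representation theorem, there are mean-zero $\varphi_a\in L_2(P_a)$ such that the derivative in the direction given by $(s_0,s_1)$ is $\sum_aP_a(\varphi_as_a)$. Define
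\[
m_a(x)=\E[\varphi_a(Z^a)\mid X=x],\qquad v_a(x)=\Var\{\varphi_a(Z^a)\mid X=x\},
\]
and let $r_a=\varphi_a-m_a$ and $m=m_0+m_1$. For positive functions $\pi=(\pi_0,\pi_1)$, set
\[
\sigma^2(\pi)=\mu(m^2)+\mu(v_0/\pi_0)+\mu(v_1/\pi_1).
\]
For the average treatment effect, this is the bound of Hahn (1998). To avoid a degenerate limit, we assume $\sigma_0^2:=\mu(m^2+v_0+v_1)>0$. Estimators are taken to be measurable.

\subsection{Designs}

\begin{assumption}[Overlap]\label{as:overlap}
For a known $c\in(0,1/2]$ and both arms, the shortfall
\[
K_{a,n}(x)=\max_{0\le j\le n}\Big\{c(n-j)-\sum_{j<i\le n}e_{a,i}(x)\Big\}
\]
satisfies $\|K_{a,n}\|_{L_2(\mu)}=O_P(\sqrt n)$.
\end{assumption}

\begin{assumption}[Stability]\label{as:stable}
For each $t\in(0,1)$, $\mu|\bar e_{1,\lceil tn\rceil}-\bar e_{1,n}|\to0$ in probability.
\end{assumption}

Overlap holds with $K_{a,n}=0$ whenever $c\le e_i\le1-c$, but it also permits deterministic assignments. Stability does not require $\bar e_{1,n}$ to converge. It does hold if the rules do not depend on $n$ and $\bar e_{1,n}$ converges in probability in $L_1(\mu)$, at any rate and to a possibly random limit. This includes learned rules that converge, and rules driven by an ergodic Markov chain of imbalances.

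Both conditions are easy to check when $e_i(x)$ depends only on a stratum $S(x)$ with finitely many values. For any $p_s\in[c,1-c]$,
\[
\sum_{i\le j}(A_i-p_s)\one\{S(X_i)=s\}-\mu(S=s)\sum_{i\le j}\{e_i(s)-p_s\}
\]
is a martingale with bounded increments, so it is $O_P(\sqrt n)$ uniformly in $j\le n$. Under stratified permuted blocks the first sum is bounded, and both conditions follow. Biased-coin minimization (Pocock and Simon, 1975) has $c\le e_i\le 1-c$. Its within-stratum allocation fractions converge (Hu et al., 2023), so the display gives stability.

\subsection{Illustration of the approach}

Let $X$ be uniform on $\{-1,0,1\}$ and $Y(a)=3X^2+\varepsilon$, with independent noise of variance one. Table~\ref{tab} concerns the average treatment effect. Balancing the mean of $X$ gains nothing here, because $X$ and $X^2$ are uncorrelated. In the third design, the SBW estimator converges to $12/5-12/7$ rather than to zero. Augmented inverse probability weighting (AIPW) with the true regression has asymptotic variance equal to the time average of $\mu\{1/e_i+1/(1-e_i)\}$. Our estimator has the same expression with $e_i$ replaced by its time average.

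\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
\textbf{Design}&\textbf{SBW on $X$}&\textbf{Oracle AIPW}&\textbf{Proposed}\\
\midrule
$e_i=1/2$&12&4&4\\
$e_i$ alternates between $0.2$ and $0.8$&12&6.25&4\\
$e_i(0)=1/4$ and $e_i(\pm1)=1/2$&inconsistent&$40/9$&$40/9$\\
\bottomrule
\end{tabular}
\caption{Exact asymptotic variances in the illustration.}\label{tab}
\end{table}

\section{Algorithm}

We first define the design weights. Let $\pi_{a,i}=\max(c,\bar e_{a,i})$. For each arm and covariate value, start from $T_{a,0}(x)=n$ and set, for $i=1,\dots,n$,
\begin{equation}\label{eq:omega}
\omega_{a,i}(x)=
\begin{cases}
0,&T_{a,i-1}(x)\le0,\\
2/c,&T_{a,i-1}(x)>2(n-i+1),\\
1/\pi_{a,i}(x),&\text{otherwise},
\end{cases}
\qquad T_{a,i}=T_{a,i-1}-\omega_{a,i}e_{a,i}.
\end{equation}
A weighted arm is unbiased for $P_a$ if $\sum_i\omega_{a,i}(x)e_{a,i}(x)=n$ at every $x$, and $T_{a,i}(x)$ is the part of this total still outstanding. The rule normally uses the inverse running average. It accelerates when it falls far behind and stops once the total is reached.

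The analyst also prespecifies two objects. The first is a vector $u(X)$ of variables to balance exactly, containing an intercept and satisfying $\E\|u(X)\|^2<\infty$. Linear redundancies are allowed. The second is a nested sequence of finite Borel partitions $\cC_n$ of the covariate space that generates its Borel sets and has $|\cC_n|=o(\sqrt n)$. For example, map each coordinate into $(0,1)$ by a fixed increasing bijection and perform $\lfloor(\log_2n)/3\rfloor$ rounds of bisection, cycling through the coordinates. These requirements are in force throughout.

\begin{algorithm}[ht]
\caption{Construction of the plug-in estimator}\label{alg:est}
For each arm $a\in\{0,1\}$, carry out Steps 1--3.
\begin{enumerate}
\item \textbf{Design weights.} Set $\xi_{a,i}=\one\{A_i=a\}\,\omega_{a,i}(X_i)$ and $Q_a=n^{-1}\sum_i\xi_{a,i}\delta_{(X_i,Y_i)}$.
\item \textbf{Approximate balance.} With $\lambda=n^{-1/2}$, set
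\[
b_a(x)=\frac{\mu_n(C)+\lambda}{Q_a(X\in C)+\lambda}\qquad\text{for }x\in C\in\cC_n.
\]
\item \textbf{Exact balance.} Choose $g_i\ge0$ to minimize $\sum_i\xi_{a,i}\{g_i-b_a(X_i)\}^2$ subject to $n^{-1}\sum_i\xi_{a,i}g_iu(X_i)=\mu_nu$. Set $\widehat P_a=n^{-1}\sum_i\xi_{a,i}g_i\delta_{(X_i,Y_i)}$.
\end{enumerate}
\textbf{Return} $\widehat\psi=\Psi(\widehat P_0,\widehat P_1)$.
\end{algorithm}

Each $\widehat P_a$ is a probability distribution. With probability tending to one, Step 3 is feasible and $\widehat\psi$ is defined; otherwise any default may be used. Under simple randomization, with one cell and $u(X)=(1,X)$, Algorithm~\ref{alg:est} returns exactly the estimator of Irish et al.\ (2026).

\begin{algorithm}[ht]
\caption{Bootstrap inference}\label{alg:boot}
\begin{enumerate}
\item \textbf{Resample.} Draw $n$ rows $(X_i,A_i,Y_i,\xi_{0,i},\xi_{1,i})$ with replacement.
\item \textbf{Re-estimate.} Form $Q_a$ and $\mu_n$ from these rows, and repeat Steps 2--3 of Algorithm~\ref{alg:est} to obtain $\widehat\psi^*$.
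\item \textbf{Standard error.} From $B$ replicates, let $\SE$ be the interquartile range of $\widehat\psi^*$ divided by that of $N(0,1)$.
\end{enumerate}
\textbf{Return} $\widehat\psi\pm z_{1-\alpha/2}\SE$, where $z_{1-\alpha/2}$ is the standard normal quantile.
\end{algorithm}

Algorithm~\ref{alg:boot} ignores the order of arrival and never reruns the design. That re-estimating weights can repair a bootstrap under dependent assignment was observed for quantile effects by Zhang and Zheng (2020) and Jiang et al.\ (2024). Unlike Irish et al., we use an interquartile range rather than a standard deviation. Hadamard differentiability does not control bootstrap moments, and the bootstrap variance of a median can diverge (Ghosh et al., 1984).

\section{Theoretical properties of the estimator}

\subsection{Large-sample inference and efficiency}

Define the martingale differences and their average conditional variance by
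\[
D_i=m(X_i)+\sum_a\xi_{a,i}\,r_a(Z_i^a),\qquad V_n=\frac1n\sum_{i=1}^n\E[D_i^2\mid\cH_{i-1}].
\]
Let $\sigma_n^2=\sigma^2(\pi_{0,n},\pi_{1,n})$ be the bound at the realized average assignment probabilities. By overlap, the truncation at $c$ changes these probabilities by $O_P(n^{-1/2})$ in $L_2(\mu)$. Write $\Pr^*$ for bootstrap probability and $\Phi$ for the standard normal distribution function, and let $B\to\infty$ with $n$.

\begin{theorem}[Asymptotic normality and bootstrap consistency]\label{thm:main}
Suppose Assumptions~\ref{as:diff} and~\ref{as:overlap} hold.
\begin{enumerate}
\item[(a)] We have $\sqrt n(\widehat\psi-\psi)=n^{-1/2}\sum_iD_i+o_P(1)$ and
\[
\sup_z\big|{\Pr}^*\{\sqrt n(\widehat\psi^*-\widehat\psi)\le z\}-\Phi(z/\sqrt{V_n})\big|=o_P(1),\qquad n\SE^2=V_n+o_P(1).
\]
\item[(b)] If Assumption~\ref{as:stable} also holds, then $V_n=\sigma_n^2+o_P(1)$ and
\[
\sqrt n(\widehat\psi-\psi)/\sigma_n\rightsquigarrow N(0,1).
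\]
The Wald and percentile bootstrap intervals then have asymptotic coverage $1-\alpha$.
\end{enumerate}
\end{theorem}

The proof has three parts. First, the feedback rule makes $\sqrt n(Q_a-P_a)$ a martingale plus a bias controlled in $L_2$, and this martingale is equicontinuous on every Donsker class, whatever the rules. Second, an exact identity shows that Step 2 removes the covariate part of this process, including the bias. Third, the delta method transfers the expansion to $\Psi$. The same argument applies to the bootstrap sample. The appendices give the details.

\begin{theorem}[Efficiency]\label{thm:eff}
Suppose Assumptions~\ref{as:diff}--\ref{as:stable} hold and $\mu|\bar e_{a,n}-\pi_a|\to0$ in probability for nonrandom $\pi_0,\pi_1$. In the nonparametric model, $\widehat\psi$ is regular with limit $N(0,\sigma^2(\pi))$. The limit of any regular estimator under the same design is a convolution of this normal law with another law.
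\end{theorem}

Theorem~\ref{thm:eff} improves on the variance guarantee for SBWs even when $e_i\equiv p$. In that case, the unadjusted influence function is $D+(A-p)h(X)$, where $h=m_1/p-m_0/(1-p)$, and $D$ is orthogonal to every $(A-p)g(X)$. Irish et al.\ (2026, Appendix F.4) show that SBWs remove the projection onto those functions with $g$ affine. Hence
\[
\sigma^2_{\rm sbw}=\sigma^2(\pi)+p(1-p)\min_{\beta_0,\beta}\E\{h(X)-\beta_0-\beta^\top X\}^2.
\]
The gain is strict unless $h$ is affine.

\subsection{Interim analyses and unstable designs}

Let $\mathbb B$ be standard Brownian motion. Fix $0<t_1<\dots<t_J\le1$, and let $\widehat\psi_j$ and $\SE_j$ be computed from the first $n_j=\lceil t_jn\rceil$ participants, treated as a complete trial.

\begin{corollary}[Interim analyses]\label{cor:interim}
Suppose Assumptions~\ref{as:diff}--\ref{as:stable} hold, and Assumption~\ref{as:overlap} also holds with each $n_j$ in place of $n$. Then
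\[
\big(t_j\sqrt n(\widehat\psi_j-\psi)/\sigma_n\big)_{j\le J}\rightsquigarrow(\mathbb B_{t_j})_{j\le J},\qquad \sqrt{n_j}\,\SE_j/\sigma_n\to1\text{ in probability}.
\]
\end{corollary}

Standard group sequential boundaries therefore apply when the weights are recomputed at each look.

Stability can fail, as it does for bandit algorithms when the arms are equally effective (Zhang et al., 2020). A continuous-time version of the boundary of Pocock (1977) then restores coverage. Let $z^\dagger$ be the $(1-\alpha)$ quantile of $\sup_{1\le t\le2/c}|\mathbb B_t|/\sqrt t$.

\begin{corollary}[Coverage under overlap alone]\label{cor:unstable}
Under Assumptions~\ref{as:diff} and~\ref{as:overlap},
\[
\liminf_n\Pr(|\widehat\psi-\psi|\le z^\dagger\SE)\ge1-\alpha.
\]
\end{corollary}

\subsection{Convergence of the final average is not enough}

One might hope to replace stability by convergence of $\bar e_{1,n}$. This would include \emph{fixed two-stage designs}, in which $e_i=1/2$ for $i\le n/2$ and $e_i=g$ afterwards, for a fixed step function $g$ with values in $[1/4,3/4]$. The next result rules this out.

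Let $X$ be uniform on $(0,1)$, let the potential outcomes be fair signs independent of $X$, and take $\psi=\E Y(1)=0$. Under a fixed two-stage design, the efficient expansion is
\begin{equation}\label{eq:effexp}
\sqrt n\,\widetilde\psi=\frac1{\sqrt n}\sum_{i=1}^n\frac{A_iY_i}{\pi_1(X_i)}+o_P(1),\qquad \pi_1=\tfrac14+\tfrac12g.
\end{equation}

\begin{theorem}[Impossibility]\label{thm:imp}
Let $\widetilde\psi$ be any estimator computed from the data and the realized rules $e_1,\dots,e_n$. If \eqref{eq:effexp} holds under every fixed two-stage design, then there is a design with $\sup_{i,x}|e_i(x)-1/2|\to0$ under which $\sqrt n\,\widetilde\psi\to\infty$ in probability.
\end{theorem}

In particular, weighting by the final average $\bar e_{1,n}$ can lose root-$n$ consistency even when the outcome regression is known. The design in Theorem~\ref{thm:imp} satisfies Assumptions~\ref{as:overlap} and~\ref{as:stable}, so $\widehat\psi$ is efficient under it.

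\section{Discussion}

A single vector of balancing weights gives efficient plug-in inference in adaptive trials under two conditions on the assignment rules. The estimand need only satisfy the differentiability condition used for an unadjusted analysis.

The results have several limits. The rules must be stored, since \eqref{eq:omega} evaluates earlier rules at later participants' covariates, using $O(n^2)$ evaluations. Designs that see future participants, such as matched pairs and rerandomization, are outside our framework. The limits are pointwise in the population law, and we have not studied finite-sample performance. With many covariates a generic partition will refine slowly, so the choice of $u$ and the order of the splits are likely to matter in practice.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Armstrong, T.~B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

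Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A. and van der Laan, M. (2021). Post-contextual-bandit inference. \emph{NeurIPS}.

Byambadalai, U., Hirata, T., Oka, T. and Yasui, S. (2025). On efficient estimation of distributional treatment effects under covariate-adaptive randomization. arXiv:2506.05945.

Chan, K.~C.~G., Yam, S.~C.~P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{J. R. Stat. Soc. B} 78.

Cook, T., Mishler, A. and Ramdas, A. (2024). Semiparametric efficient inference in adaptive experiments. arXiv:2311.18274.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{ICML}.

Ghosh, M., Parr, W.~C., Singh, K. and Babu, G.~J. (1984). A note on bootstrapping the sample median. \emph{Ann. Statist.} 12.

Hadad, V., Hirshberg, D.~A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS} 118.

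Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.

Helland, I.~S. (1982). Central limit theorems for martingales with discrete or continuous time. \emph{Scand. J. Statist.} 9.

Hu, F., Ye, X. and Zhang, L.-X. (2023). Multi-arm covariate-adaptive randomization. \emph{Sci. China Math.} 66.

Irish, K., Zubizarreta, J. and Luedtke, A. (2026). Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638.

Jiang, L., Liu, X., Phillips, P.~C.~B. and Zhang, Y. (2024). Bootstrap inference for quantile treatment effects in randomized experiments with matched pairs. \emph{Rev. Econ. Stat.} 106.

Kato, M. (2021). Adaptive doubly robust estimator from non-stationary logging policy under a convergence of average probability. arXiv preprint.

Lai, T.~L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist.} 11.

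Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

Ma, W., Wu, Z. and Zhang, Z. (2026). Integrating heterogeneous information in randomized experiments: a unified calibration framework. arXiv:2603.07055.

Miratrix, L.~W., Sekhon, J.~S. and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. \emph{J. R. Stat. Soc. B} 75.

Pocock, S.~J. (1977). Group sequential methods in the design and analysis of clinical trials. \emph{Biometrika} 64.

Pocock, S.~J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics} 31.

Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

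Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields} 161.

Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Math.} 159.

van der Laan, M.~J. (2008). The construction and analysis of adaptive group sequential designs. U.C. Berkeley Biostatistics Working Paper 232.

van der Vaart, A.~W. (2000). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer. Cited as VW.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, B., Chen, Y., Du, Y. and Wang, T. (2026). Bridging balancing weights and augmentation in covariate-adjusted analyses with time-to-event endpoints. arXiv:2608.06774.

Zhang, K.~W., Janson, L. and Murphy, S.~A. (2020). Inference for batched bandits. \emph{NeurIPS}.

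Zhang, W. and van der Laan, M. (2025). Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. arXiv:2508.09135.

Zhang, Y. and Zheng, X. (2020). Quantile treatment effects and bootstrap inference under covariate-adaptive randomization. \emph{Quant. Econ.} 11.

Zubizarreta, J.~R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110.

\endgroup
\appendix

\section{The design weights}

Say that random functions of $x$ converge \emph{in measure} if they converge in probability when evaluated at an independent draw from $\mu$. For uniformly bounded $h_n$, convergence to zero in measure is equivalent to $\mu|h_n|=o_P(1)$. It implies $\E\mu|h_nv|\to0$ for every $v\in L_1(\mu)$.

\begin{lemma}[Feedback rule]\label{lem:omega}
Each $\omega_{a,i}$ is determined by $\cH_{i-1}$ and takes values in $[0,2/c]$. Moreover,
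\[
\sum_{i\le n}\omega_{a,i}e_{a,i}=n-T_{a,n},\qquad |T_{a,n}|\le\frac2c(1+K_{a,n}).
\]
Under Assumptions~\ref{as:overlap} and~\ref{as:stable}, $n^{-1}\sum_i|\omega_{a,i}-1/\pi_{a,n}|\to0$ in measure.
\end{lemma}

\begin{proof}
Fix $x$ and omit $a$. The first sentence and the identity follow from \eqref{eq:omega}. The sequence $T_i$ falls by at most $2/c$ per step and stops once it is nonpositive, so $T_n\ge-2/c$. Let $\tau$ be the last index with $T_\tau\le2(n-\tau)$; index $0$ has this property. If $\tau=n$, then $T_n\le0$. Otherwise $\omega_i=2/c$ for all $i>\tau+1$, and
\[
T_n\le2(n-\tau)-\frac2c\{c(n-\tau-1)-K_n\}=2+\frac2cK_n.
\]

For the last claim, all limits are in measure. Stability gives $\pi_{\lceil tn\rceil}-\pi_n\to0$ for each $t$. Integrating over $t$ and using bounded convergence,
\begin{equation}\label{eq:avg}
\frac1n\sum_i|1/\pi_i-1/\pi_n|\to0.
\end{equation}
Overlap gives $0\le\pi_n-\bar e_n\le K_n/n\to0$. Thus $\Lambda_j=\sum_{i\le j}e_i/\pi_i$ satisfies
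\[
\Lambda_{\lceil tn\rceil}/n=t\,\bar e_{\lceil tn\rceil}/\pi_n+o(1)\to t\qquad(0<t\le1).
\]
Since $\Lambda_j$ is nondecreasing, $\delta:=\max_{j\le n}|\Lambda_j-j|/n\to0$.

If the third case of \eqref{eq:omega} was used at every step before $i$, then $T_{i-1}=n-\Lambda_{i-1}$ is within $n\delta$ of $n-i+1$. The third case is then used at step $i$ as well, provided $n-i+1>n\delta$. By induction, $\omega_i=1/\pi_i$ for all but at most $n\delta$ indices. Combine this with \eqref{eq:avg}.
\end{proof}

\section{Empirical processes under adaptive assignment}

\subsection{Notation and standard results}

Fix a law $P$, with $L_2(P)$ norm $\|\cdot\|$. A \emph{class} is a countable set of functions whose envelope $\bar G=\sup_{g\in\cG}|g|$ is in $L_2(P)$. Write $\cG(\delta)=\{g\in\cG:\|g\|\le\delta\}$ and $\|J\|_\cG=\sup_{g\in\cG}|Jg|$, with an empty supremum equal to zero. The letter $L$ denotes a universal constant. For independent $Z_i\sim P$ and $\gamma_i\sim N(0,1)$, let
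\[
\Gamma_k(\cG)^2=\E\sup_{g\in\cG}\Big|k^{-1/2}\sum_{i\le k}\gamma_ig(Z_i)\Big|^2,\qquad\Gamma(\cG)=\sup_k\Gamma_k(\cG).
\]
Then $\Gamma_1(\cG)=\|\bar G\|$ and $\Gamma_k(\{g\})=\|g\|$, and $\Gamma_k$ is subadditive over sums and unions. The contraction principle gives $\Gamma_k(h\cG)\le\Gamma_k(\cG)$ when $|h|\le1$. We use the following standard results.

\begin{enumerate}
\item[(F1)] A class $\cG$ is Donsker if and only if, for every $\epsilon>0$, there are a finite class $\cG_0$ and a class $\cR$ with $\cG\subset\cG_0+\cR$ and $\limsup_k\Gamma_k(\cR)\le\epsilon$. In that case $\Gamma(\cG)<\infty$. The Donsker property is preserved by subsets, finite unions, sums, symmetric convex hulls, and multiplication by a bounded function.
\item[(F2)] If $\cG$ is Donsker and $\delta_k\to0$, then $\Gamma_k(\cG(\delta_k))\to0$. The same holds when each $\gamma_i$ is replaced by a difference $\zeta_i$ of two independent Poisson$(1/2)$ variables.
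\item[(F3)] Suppose a centered process $(S_t)$, indexed by a countable subset of $\mathbb R^n$, satisfies $\Pr(|S_s-S_t|>z\|s-t\|_2)\le2e^{-z^2/2}$ for all $s,t$ and $z>0$. Then $\E\sup_tS_t\le L\,\E\sup_t\sum_i\gamma_it_i$.
\item[(F4)] Let $d_{n,i}$ be martingale differences, and let $\tau_n(t)$ be stopping times that are nondecreasing and right-continuous in $t$. Suppose that, for each $t$, the conditional variances summed up to $\tau_n(t)$ tend to $t$ in probability and the conditional Lindeberg condition holds. Then $\sum_{i\le\tau_n(\cdot)}d_{n,i}\rightsquigarrow\mathbb B$.
\end{enumerate}

Results (F1) and (F2) combine the tightness criterion, symmetrization, the multiplier central limit theorem and the Hoffmann-J{\o}rgensen inequality (VW, Theorems 1.5.6 and 2.9.2, Sections 2.3 and 2.10, Proposition A.1.6). Result (F3) is the comparison theorem of Talagrand (1987); see Vershynin (2018, Corollary 8.6.3). Result (F4) is Theorem 3.2 of Helland (1982).

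\subsection{Tame processes}

Call a sequence of random linear maps $J_n$ on $L_2(P)$ \emph{tame} if $\|J_n\|_{\cG(\delta_n)}=o_P(1)$ for every Donsker class $\cG$ and every $\delta_n\to0$. The empirical process is tame, and so is a sum of tame sequences. Tameness also controls classes that change with $n$.

\begin{lemma}[Changing classes]\label{lem:change}
Let $J_n$ be tame and let each $\cG_n$ be Donsker. If $\Gamma(\cG_n)\to0$, then $\|J_n\|_{\cG_n}=o_P(1)$. If $\Gamma(\cG_n)=O(1)$, then $\|J_n\|_{\cG_n}=O_P(1)$.
\end{lemma}

\begin{proof}
Suppose $\delta_n=\Gamma(\cG_n)\to0$. Every subsequence has a further subsequence with $\delta_{n_j}\le2^{-j}$. The union $\cG=\bigcup_j\cG_{n_j}$ is Donsker by (F1), because finite unions are Donsker and $\Gamma(\bigcup_{j>k}\cG_{n_j})\le2^{-k}$. Since $\cG_{n_j}\subset\cG(\delta_{n_j})$, tameness gives convergence along this subsequence. This proves the first claim. For the second, apply the first to $\epsilon_n\cG_n$ for an arbitrary sequence $\epsilon_n\to0$.
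\end{proof}

\begin{lemma}[Refining partitions]\label{lem:doob}
Let $\Pi_j$ be conditional expectation given the $j$th of a nested sequence of finite partitions, and let $\Pi_\infty$ condition on the $\sigma$-field they generate. If $\cG$ is Donsker, then so is $\cG^\Pi=\{\Pi_jg:g\in\cG,\ 1\le j\le\infty\}$, and $\sup_{g\in\cG}\|\Pi_jg-\Pi_\infty g\|\to0$.
\end{lemma}

\begin{proof}
For any class $\cR$, put $S=\sup_{g\in\cR}|k^{-1/2}\sum_{i\le k}\gamma_ig(Z_i)|$. Let $\mathcal A_j$ be generated by the $\gamma_i$ and the cells of $Z_1,\dots,Z_k$ in the $j$th partition, and let $\mathcal A_\infty$ be generated by all the $\mathcal A_j$. Jensen's inequality gives
\[
\sup_{g\in\cR}\Big|k^{-1/2}\sum_{i\le k}\gamma_i\Pi_jg(Z_i)\Big|\le\E[S\mid\mathcal A_j].
\]
Doob's $L_2$ inequality therefore yields $\Gamma_k(\cR^\Pi)\le2\Gamma_k(\cR)$.

Now take $\cG\subset\cG_0+\cR$ as in (F1). For $g=g_0+r$ and any integer $\ell$,
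\[
\Pi_jg=\Pi_{j\wedge\ell}g_0+\Pi_j(\Pi_\infty g_0-\Pi_\ell g_0)+\Pi_jr.
\]
The first term ranges over a finite class. The second ranges over a class with $\Gamma\le2\sum_{g_0}\|\Pi_\infty g_0-\Pi_\ell g_0\|$, which is at most $\epsilon$ for large $\ell$ by martingale convergence. The third ranges over a class with $\limsup_k\Gamma_k\le2\epsilon$. Hence $\cG^\Pi$ is Donsker by (F1). The last claim follows from martingale convergence on $\cG_0$ and $\sup_{r\in\cR}\|r\|\le\epsilon$.
\end{proof}

\subsection{The design-weighted process and its bootstrap}

The next lemma combines sequential symmetrization (Rakhlin et al., 2015) with (F3). The complexity of the multipliers does not enter the bound.

\begin{lemma}[Predictable multipliers]\label{lem:pred}
Let $W_i$ be i.i.d.\ with law $P$ and independent of $U_0$. Let $h_i$ be functions with values in $[-1,1]$, each determined measurably by $(U_0,W_1,\dots,W_{i-1})$. For every class $\cG$,
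\[
\E\sup_{g\in\cG}\Big|n^{-1/2}\sum_i\{h_i(W_i)g(W_i)-P(h_ig)\}\Big|\le L\,\Gamma_n(\cG).
\]
\end{lemma}

\begin{proof}
Let $(W_i')$ be an independent copy of $(W_i)$. By Jensen's inequality, replacing $P(h_ig)$ with $h_i(W_i')g(W_i')$ can only increase the left side. Realize $(W_i,W_i')$ as $(W_i^{\varepsilon_i},W_i^{-\varepsilon_i})$, where all the $W_i^+,W_i^-$ are i.i.d.\ and the $\varepsilon_i$ are independent fair signs. The sum becomes
\[
\sum_i\varepsilon_ih_i(W_i^+)g(W_i^+)-\sum_i\varepsilon_ih_i(W_i^-)g(W_i^-).
\]
Condition on $U_0$ and all the $W_i^\pm$. Then $h_i(W_i^+)$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$. By Azuma's inequality, $S_t=\sum_i\varepsilon_ih_i(W_i^+)t_i$ satisfies the condition of (F3). Apply (F3) to the vectors $\pm(g(W_i^+))_{i\le n}$, $g\in\cG$, which are fixed under the conditioning, and take expectations. The second sum is handled in the same way.
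\end{proof}

We treat the original and bootstrap samples together. Let $M_i\equiv1$ in the first case, and let $(M_i)$ be the multinomial resampling counts in the second. Define
\[
Q_a^M=\frac1n\sum_iM_i\xi_{a,i}\delta_{Z_i^a},\quad \mu_n^M=\frac1n\sum_iM_i\delta_{X_i},\quad \nu_a=\sqrt n(Q_a^M-P_a),\quad \G=\sqrt n(\mu_n^M-\mu).
\]
Probability statements refer to the joint law of the data and the counts.

\begin{proposition}\label{prop:tame}
Under Assumption~\ref{as:overlap}, in both cases, $\nu_a$ is tame for $P_a$ and $\G$ is tame for $\mu$.
\end{proposition}

\begin{proof}
First let $M_i\equiv1$, so that $\G$ is the empirical process. By Lemma~\ref{lem:omega},
\[
\nu_ag=n^{-1/2}\sum_i\{\xi_{a,i}g(Z_i^a)-P_a(\omega_{a,i}e_{a,i}g)\}-n^{-1/2}P_a(T_{a,n}g).
\]
Apply Lemma~\ref{lem:pred} with $W_i=(X_i,Y_i(0),Y_i(1),U_i)$ and $h_i(W_i)=c\,\xi_{a,i}/2$. Together with (F2), it shows that the first term is tame. The second is at most $n^{-1/2}\|T_{a,n}\|\,\|g\|=O_P(1)\|g\|$ in absolute value, so it is tame too.

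For multinomial counts, Poissonization (VW, Lemma 3.6.6) bounds the expected supremum of a sum with multipliers $M_i-1$ by four times that with multipliers $\zeta_i$. Applying this and the contraction principle conditionally on the data gives, for every class $\cG$,
\[
\E\sup_{g\in\cG}\Big|\sum_i(M_i-1)\xi_{a,i}g(Z_i^a)\Big|\le\frac8c\,\E\sup_{g\in\cG}\Big|\sum_i\zeta_ig(Z_i^a)\Big|.
\]
By (F2), $\sqrt n(Q_a^M-Q_a)$ is tame. The same argument with $\xi_{a,i}$ replaced by one applies to $\sqrt n(\mu_n^M-\mu_n)$. Add the processes from the first case.
\end{proof}

\section{Expansion of the estimator}

\subsection{The weighted distributions}

For $f\in L_2(P_a)$, write $m_f(x)=\E[f(Z^a)\mid X=x]$ and
\[
J_af=\nu_a(f-m_f)+\G m_f.
\]
By Lemma~\ref{lem:doob}, the maps $f\mapsto m_f$ and $f\mapsto f-m_f$ preserve Donsker classes. They also contract norms, so $J_a$ is tame. Note that $J_a1=0$. Let $\widehat P_a^M$ be the result of Steps 2--3 applied to $Q_a^M$ and $\mu_n^M$.

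\begin{proposition}[Uniform expansion]\label{prop:expand}
Under Assumption~\ref{as:overlap}, Step 3 is feasible with probability tending to one, and
\[
\|\sqrt n(\widehat P_a^M-P_a)-J_a\|_\cF=o_P(1).
\]
\end{proposition}

\begin{proof}
Omit $a$ and $M$, and enlarge $\cF$ to contain the coordinates of $u$. For $C\in\cC_n$, write $p_C=\mu(C)$, $d_C=p_C+\lambda$ and $Q(C)=Q(X\in C)$. Let $d$ be the function equal to $d_C$ on $C$, and let $\Pi_n$ condition on the cell of $X$, so that $\Pi_\infty f=m_f$. Define
\[
f_n=\sum_C\frac{P(f\one_C)}{d_C}\one_C=(1-\lambda/d)\,\Pi_nf.
\]

\medskip\noindent\textbf{Part 1: An exact identity.}
The definition of $b$ gives
\begin{equation}\label{eq:b}
(b_C-1)\{Q(C)+\lambda\}=\mu_n(C)-Q(C).
\end{equation}
Equivalently, $\sqrt n\,d_C(b_C-1)=(\G-\nu)\one_C-(b_C-1)\nu\one_C$. Multiplying by $P(f\one_C)/d_C$ and summing gives
\[
\sqrt n\,P\{(b-1)f\}=(\G-\nu)f_n-\nu\{(b-1)f_n\}.
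\]
Since $\sqrt n\{Q(bf)-Pf\}=\nu f+\nu\{(b-1)f\}+\sqrt n\,P\{(b-1)f\}$, we obtain
\begin{equation}\label{eq:identity}
\sqrt n\{Q(bf)-Pf\}=Jf+(\G-\nu)(f_n-m_f)+\nu\{(b-1)(f-f_n)\}.
\end{equation}

\medskip\noindent\textbf{Part 2: The first remainder.}
Write $f_n-m_f=(\Pi_nf-m_f)-(\lambda/d)\Pi_nf$. By Lemma~\ref{lem:doob}, the functions $\Pi_nf-m_f$ lie in one Donsker class, and their norms tend to zero uniformly in $f$. Tameness shows that $\G-\nu$ is uniformly $o_P(1)$ on them.

Next, $h_n=\lambda/d$ lies in $[0,1]$, and $\mu h_n\le\lambda|\cC_n|\to0$. We claim that $\Gamma(h_n\cG)\to0$ for $\cG=\cF^\Pi$. Take $\cG\subset\cG_0+\cR$ with $\Gamma_k(\cR)\le2\epsilon$ for $k\ge k_0$. Then
\[
\Gamma_k(h_n\cG)\le
\begin{cases}
\sum_{g\in\cG_0}\|h_ng\|+2\epsilon,&k\ge k_0,\\
\sqrt{k_0}\,\|h_n\bar G\|,&k<k_0.
\end{cases}
\]
Dominated convergence proves the claim. By Lemma~\ref{lem:change}, the first remainder in \eqref{eq:identity} is $o_P(1)$ uniformly in $f$.

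\medskip\noindent\textbf{Part 3: The size of $b-1$.}
Let $\cB_n=\{\sum_C\beta_C\one_C:\sum_Cd_C\beta_C^2\le\lambda\}$. Its members are bounded by one. Suprema over it may be restricted to a countable dense set of coefficients. For any linear map $H$,
\begin{equation}\label{eq:dual}
\|H\|_{\cB_n}^2=\lambda\sum_C(H\one_C)^2/d_C.
\end{equation}
Hence $\Gamma(\cB_n)^2=\lambda\sum_Cp_C/d_C\to0$, and Lemma~\ref{lem:change} gives $\eta:=\|\nu\|_{\cB_n}+\|\G\|_{\cB_n}=o_P(1)$. By \eqref{eq:dual},
\[
|Q(C)-p_C|=\lambda|\nu\one_C|\le\eta\sqrt{\lambda d_C}\le\eta\,d_C.
\]
When $\eta\le1/2$, it follows that $Q(C)+\lambda\ge d_C/2$. Then \eqref{eq:b} gives
\[
\sum_Cd_C(b_C-1)^2\le4\lambda^2\sum_C\{(\G-\nu)\one_C\}^2/d_C\le4\lambda\eta^2.
\]
Thus, with probability tending to one, $b-1\in2\eta\cB_n$, and in particular $\sup_x|b(x)-1|\le2\eta$.

\medskip\noindent\textbf{Part 4: The second remainder.}
Let $\cE_n=\{f-f_n:f\in\cF\}$, with envelope $\bar E_n$. This class is Donsker, and $\Gamma(\cE_n)\le\Gamma(\cF)+\Gamma(\cF^\Pi)$. The product class $\cB_n\cE_n$ is Donsker by (F1), since there are finitely many cells. For $\beta,\beta'\in\cB_n$ and $h,h'\in\cE_n$,
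\[
(\beta h-\beta'h')^2\le2(\beta-\beta')^2\bar E_n^2+2(h-h')^2.
\]
Apply the Sudakov--Fernique inequality conditionally on the $Z_i$, and use the equivalence of first and second moments of Gaussian suprema. This gives
\[
\Gamma(\cB_n\cE_n)\le L\{\Gamma(\cB_n\bar E_n)+\Gamma(\cE_n)\}.
\]
By \eqref{eq:dual}, $\Gamma(\cB_n\bar E_n)^2=\lambda\sum_CP(\bar E_n^2\one_C)/d_C\le\|\bar E_n\|^2\le\Gamma(\cE_n)^2$. So $\Gamma(\cB_n\cE_n)=O(1)$. By Lemma~\ref{lem:change} and Part 3, the second remainder in \eqref{eq:identity} is at most $2\eta\|\nu\|_{\cB_n\cE_n}=o_P(1)$. We have shown that
\begin{equation}\label{eq:step2}
\sup_{f\in\cF}|\sqrt n\{Q(bf)-Pf\}-Jf|=o_P(1).
\end{equation}

\medskip\noindent\textbf{Part 5: Exact balance.}
For $h\in L_1(P)$, we have $Qh\to Ph$ in probability. For bounded $h$ this follows from Lemma~\ref{lem:change}, and in general from truncation and $\E Q|h|\le(2/c)P|h|$.

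Deleting coordinates of $u$ that are almost surely linear combinations of the others does not change the program. We may therefore assume that $\mu(uu^\top)$ is nonsingular. Without the sign constraint, the minimizer is $g_i=b(X_i)+\theta^\top u(X_i)$, where
\[
\theta=\{Q(uu^\top)\}^{-1}\{\mu_nu-Q(bu)\}.
\]
Since $Ju=\G u$, equation \eqref{eq:step2} gives $\theta=o_P(n^{-1/2})$. Square integrability gives $\max_i\|u(X_i)\|_2=o_P(\sqrt n)$. Hence $\max_i|g_i-1|=o_P(1)$, and this minimizer solves the constrained program with probability tending to one. Finally, with $\bar F$ the envelope of $\cF$,
\[
\sup_{f\in\cF}|\widehat Pf-Q(bf)|\le\|\theta\|_2\,Q(\|u\|_2\bar F)=o_P(n^{-1/2}).\qedhere
\]
\end{proof}

\subsection{The plug-in estimator}

\begin{proposition}[Asymptotic linearity]\label{prop:linear}
Under Assumptions~\ref{as:diff} and~\ref{as:overlap},
\[
\sqrt n\{\Psi(\widehat P_0^M,\widehat P_1^M)-\psi\}=n^{-1/2}\sum_iM_iD_i+o_P(1).
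\]
\end{proposition}

\begin{proof}
Put $H_a=\sqrt n(\widehat P_a^M-P_a)$. The class $\cF$ is totally bounded in $L_2(P_a)$, each $J_af$ is $O_P(1)$, and tameness on $\cF-\cF$ gives asymptotic equicontinuity of $J_a$. By Proposition~\ref{prop:expand}, $H_a$ is asymptotically tight in $\ell^\infty(\cF)$.

Choose nested finite partitions that generate the Borel sets of the $(x,y)$-space, with conditional expectations $\Pi_n'$ under $P_a$. Summing over cells of positive probability in the $n$th partition, let $s_a=\sum_C(J_a\one_C)\one_C/P_a(C)$. Almost surely, $P_as_a=J_a1=0$ and
\[
H_a'f:=P_a(fs_a)=J_a(\Pi_n'f).
\]
Thus $H_a'\in\mathbb T_a$. Lemma~\ref{lem:doob}, tameness and Proposition~\ref{prop:expand} give $\|H_a-H_a'\|_\cF=o_P(1)$. By Prohorov's theorem, every subsequence of $(H_0,H_1)$ has a further subsequence converging weakly to a tight limit in $\mathbb T_0\times\mathbb T_1$.

Extend the derivative $\dot\Psi$ to a continuous linear map on $\ell^\infty(\cF)^2$ by the Hahn--Banach theorem. Along each such subsequence, and hence along the whole sequence, the delta method (van der Vaart, 2000, Theorem 20.8) gives
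\[
\sqrt n\{\Psi(\widehat P_0^M,\widehat P_1^M)-\psi\}=\dot\Psi[H_0,H_1]+o_P(1)=\dot\Psi[H_0',H_1']+o_P(1).
\]
Here $\dot\Psi[H_0',H_1']=\sum_aP_a(\varphi_as_a)=\sum_aJ_a(\Pi_n'\varphi_a)$, which equals $\sum_aJ_a\varphi_a+o_P(1)$ by Lemma~\ref{lem:change}. Since $P_ar_a=0$ and $\mu m=0$, we have $\sum_aJ_a\varphi_a=n^{-1/2}\sum_iM_iD_i$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The expansion is Proposition~\ref{prop:linear} with $M_i\equiv1$. Since $r_a$ has conditional mean zero given $X$, the $D_i$ are martingale differences, and
\begin{equation}\label{eq:V}
V_n=\mu(m^2)+\sum_a\mu(\rho_av_a),\qquad\rho_a=\frac1n\sum_i\omega_{a,i}^2e_{a,i}.
\end{equation}
By Lemma~\ref{lem:omega}, $\kappa_a=n^{-1}\sum_i\omega_{a,i}e_{a,i}\to1$ in measure. The Cauchy--Schwarz inequality and $\omega_{a,i}\le2/c$ give $\kappa_a^2\le\rho_a\le2\kappa_a/c$. Therefore
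\begin{equation}\label{eq:range}
1-o_P(1)\le V_n/\sigma_0^2\le2/c+o_P(1).
\end{equation}
The $|D_i|$ are dominated by the i.i.d.\ square-integrable variables $|m(X_i)|+(2/c)\sum_a|r_a(Z_i^a)|$. This gives the conditional Lindeberg condition and $\max_i|D_i|=o_P(\sqrt n)$. It also makes the $D_i^2$ uniformly integrable, so the martingale weak law gives $n^{-1}\sum_iD_i^2=V_n+o_P(1)$. Also, $n^{-1}\sum_iD_i=o_P(1)$.

Subtracting the two cases of Proposition~\ref{prop:linear},
\[
\sqrt n(\widehat\psi^*-\widehat\psi)=n^{-1/2}\sum_i(M_i-1)D_i+o_P(1).
\]
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. Given the data, the leading term is a normalized sum of $n$ i.i.d.\ centered variables, with variance $V_n+o_P(1)$ and absolute value at most $2\max_i|D_i|$. The Berry--Esseen theorem and \eqref{eq:range} give the stated approximation. The bootstrap quartiles, and their Monte Carlo estimates as $B\to\infty$, therefore differ from those of $N(0,V_n)$ by $o_P(1)$. This proves $n\SE^2=V_n+o_P(1)$.
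\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:interim}]
By Lemma~\ref{lem:omega}, $\rho_a-\bar e_{a,n}/\pi_{a,n}^2\to0$ in measure. Since $\bar e_{a,n}-\pi_{a,n}\to0$ in measure, \eqref{eq:V} gives $V_n=\sigma_n^2+o_P(1)$.

By stability and a diagonal argument, there are nonrandom integers $1\le\ell_n=o(n)$ such that $\tilde\pi_a:=\pi_{a,\ell_n}$ satisfies $\tilde\pi_a-\pi_{a,n}\to0$ in measure. Then $\tilde\sigma=\sigma(\tilde\pi)$ is determined by $\cH_{\ell_n}$, is at least $\sigma_0$, and equals $\sigma_n+o_P(1)$. Define the martingale differences
\[
\tilde D_i=\one\{i>\ell_n\}\Big\{m(X_i)+\sum_a\frac{\one\{A_i=a\}}{\tilde\pi_a(X_i)}r_a(Z_i^a)\Big\}.
\]
By orthogonality and Lemma~\ref{lem:omega},
\begin{equation}\label{eq:replace}
\E\Big\{n^{-1/2}\sum_i(D_i-\tilde D_i)\Big\}^2\le O(\ell_n/n)+\sum_a\frac1n\sum_i\E\mu\{(\omega_{a,i}-1/\tilde\pi_a)^2v_a\}\to0.
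\end{equation}
For each $t\in(0,1]$, stability gives
\[
\frac1n\sum_{i\le tn}\E[\tilde D_i^2\mid\cH_{i-1}]=t\Big\{\mu(m^2)+\sum_a\mu(\bar e_{a,\lceil tn\rceil}v_a/\tilde\pi_a^2)\Big\}+o(1)=t\tilde\sigma^2+o_P(1).
\]
The $\tilde D_i/\tilde\sigma$ remain martingale differences, because they vanish for $i\le\ell_n$. By (F4),
\[
\Big(\frac1{\sqrt n\,\tilde\sigma}\sum_{i\le tn}\tilde D_i\Big)_{0\le t\le1}\rightsquigarrow\mathbb B.
\]
Taking $t=1$ proves asymptotic normality. By part (a), the endpoints of both intervals are $\widehat\psi\pm z_{1-\alpha/2}\sigma_n/\sqrt n+o_P(n^{-1/2})$, which gives the coverage claim.

For the corollary, each truncated trial inherits stability, and $\pi_{a,n_j}-\tilde\pi_a\to0$ in measure. Part (a) and \eqref{eq:replace} thus apply to each truncated trial with the same $\tilde D_i$. They give
\[
t_j\sqrt n(\widehat\psi_j-\psi)=n^{-1/2}\sum_{i\le n_j}\tilde D_i+o_P(1),\qquad n_j\SE_j^2=\sigma_n^2+o_P(1).
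\]
The Brownian limit above completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unstable}]
Extend the sequence $D_i$ beyond $n$ by independent $N(0,\sigma_0^2)$ variables, enlarging the filtration accordingly. Let
\[
\tau_n(t)=\max\Big\{k\ge0:\sum_{i\le k}\E[D_i^2\mid\cH_{i-1}]\le tn\sigma_0^2\Big\}.
\]
This is a stopping time, since the conditional variances are predictable. These variances are uniformly bounded and $\tau_n(t)\le n(1+t)$, so the conditions of (F4) hold. Thus $S_n(t)=(\sqrt n\,\sigma_0)^{-1}\sum_{i\le\tau_n(t)}D_i$ converges weakly to $\mathbb B$. At $\hat t=V_n/\sigma_0^2$ we have $\tau_n(\hat t)=n$, so Theorem~\ref{thm:main}(a) gives
\[
|\widehat\psi-\psi|/\SE=|S_n(\hat t)|/\sqrt{\hat t}+o_P(1).
\]
By \eqref{eq:range} and continuity of the limit, the right side is at most $\sup_{1\le t\le2/c}|S_n(t)|/\sqrt t+o_P(1)$. This bound converges weakly to the variable defining $z^\dagger$, whose distribution is continuous.
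\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
The likelihood argument follows Armstrong (2022). Let $s(x)$ be bounded with $\mu s=0$, and let $s_a(x,y)$ be bounded with conditional mean zero given $X$ under $P_a$. Multiply the density of $X$ by $1+s/\sqrt n$, and the conditional density of $Y(a)$ by $1+s_a/\sqrt n$. Regularity is understood with respect to these submodels.

The assignment factors cancel from the likelihood ratio. With $S_i=s(X_i)+s_{A_i}(X_i,Y_i)$, its logarithm is
\[
n^{-1/2}\sum_iS_i-\frac1{2n}\sum_i\{s(X_i)^2+s_{A_i}(X_i,Y_i)^2\}+o(1).
\]
The $S_i$ are bounded martingale differences. Their average conditional variance, and the average of the terms in braces, both converge in probability to
\[
I(s,s_0,s_1)=\mu(s^2)+\sum_aP_a(\pi_as_a^2).
\]
By the martingale central limit theorem, the experiment is locally asymptotically normal with squared norm $I$. By Assumption~\ref{as:diff}, $\sqrt n$ times the change in $\psi$ converges to
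\[
\Delta=\sum_aP_a\{\varphi_a(s+s_a)\}=\mu(ms)+\sum_aP_a(r_as_a).
\]
This is the inner product with $(m,r_0/\pi_0,r_1/\pi_1)$, which lies in the closure of the bounded scores and has squared norm $\sigma^2(\pi)$. The convolution theorem (VW, Theorem 3.11.2) gives the claim about regular estimators.

Finally, $V_n\to\sigma^2(\pi)$ in probability, and
\[
\frac1n\sum_i\E[D_iS_i\mid\cH_{i-1}]=\mu(ms)+\sum_aP_a(\kappa_ar_as_a)\to\Delta.
\]
Hence $\sqrt n(\widehat\psi-\psi)$ and the log likelihood ratio are jointly asymptotically normal with covariance $\Delta$. By Le Cam's third lemma, the limit of $\sqrt n(\widehat\psi-\psi)$ under the local alternative is shifted by exactly $\Delta$. So $\widehat\psi$ is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Fix $k$, divide $(0,1)$ into equal intervals $C_1,\dots,C_k$, and let $\eta=k^{-1/4}/8$. For $s\in\{-1,1\}^k$, let $\mathsf D_s$ be the fixed two-stage design with $g=1/2+2\eta s_j$ on $C_j$. Then $\pi_1=1/2+\eta s_j$ on $C_j$. Put
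\[
R_j=n^{-1/2}\sum_{i\le n/2}A_iY_i\one\{X_i\in C_j\}.
\]
Consider the adaptive design that uses the second stage of $\mathsf D_{\hat s}$, where $\hat s_j=-1$ if $R_j\ge0$ and $\hat s_j=1$ otherwise.

The event $\{\hat s=s\}$ is determined by the first stage. On this event, the data and realized rules have the same law under the adaptive design as under $\mathsf D_s$. A union bound over the $2^k$ values of $s$ shows that \eqref{eq:effexp} holds under the adaptive design, with $s=\hat s$. Since $1/(1/2+\eta s_j)=(1/2-\eta s_j)/(1/4-\eta^2)$,
\[
\sqrt n\,\widetilde\psi=\frac{\eta\sum_j|R_j|}{1/4-\eta^2}+\frac{\sum_jR_j}{1/2-2\eta^2}+\frac1{\sqrt n}\sum_{i>n/2}\frac{A_iY_i}{\pi_1(X_i)}+o_P(1).
\]
The second and third terms have second moments bounded uniformly in $n$ and $k$. The $R_j$ converge jointly to independent $N(0,1/(4k))$ variables. So the first term is at least
\[
4\eta\sum_j|R_j|\rightsquigarrow\frac{k^{1/4}}4\cdot\frac1k\sum_{j\le k}|\gamma_j|.
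\]
It follows that $\liminf_n\Pr(\sqrt n\,\widetilde\psi>k^{1/8})\to1$ as $k\to\infty$. Choose $k=k_n\to\infty$ slowly enough that $\Pr(\sqrt n\,\widetilde\psi>k_n^{1/8})\to1$. The resulting design has $\sup_{i,x}|e_i(x)-1/2|\le k_n^{-1/4}/4\to0$.
\end{proof}

\end{document}
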